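\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\risk}{\mathbb{L}}
\newcommand{\brisk}{\underline{\mathbb{L}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\co}{co}

\title{Rational Superpredictions\\ and the Information--Risk Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a two-paragraph proof of the information--risk bridge of Williamson
and Cranko, which identifies the Bayes risk of an experiment with the negative
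of an integrated support function. The proof plays the best of the first $k$
rational points of the superprediction set and applies monotone convergence.
It needs no disintegration, normal integrands, measurable selection theorem or
convexity. It covers every real-valued measurable loss, and removes the
assumption that the sample space is standard Borel. For non-negative losses, a
second argument dispenses with the convergence theorem too, and allows the
loss to be infinite.
\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.55\textwidth}
\raggedleft\footnotesize
\textit{\ldots it is an error to believe that rigor in the proof is the enemy
of simplicity.} ---~David \citet{Hilbert}.
\end{minipage}
\end{flushright}

To measure information is to solve a decision problem. How much mathematics
does it take to prove this? \citet{WC} made the statement precise with their
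\emph{bridge}: the Bayes risk of a loss is the negative of a $D$-information,
where $D$ is the superprediction set of the loss, reflected and scaled by the
prior. We take this as their main theorem. It carries their thesis that
choosing a measure of information amounts to choosing a loss, and it is the
one theorem of their three whose proof calls on substantial machinery. Our
purpose is to remove the machinery.

After describing the difficulty and how it has been handled before, we fix
notation in \S\ref{sec:background} and prove the bridge in
\S\ref{sec:bridge}. Their other two theorems, the constrained bridge and the
information processing equality, are treated for completeness in
\S\ref{sec:constrained}, and \S\ref{sec:conclusion} sums up.
Appendix~\ref{sec:precursors} credits the classical ideas on which we draw.

\subsection{Earlier Proofs --- Exchanging an Infimum and an Integral}

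The link between information and Bayes risk goes back to \citet{DeGroot}. For
two distributions it was developed by \citet{OV}, \citet{NWJ} and \citet{RW},
and for several by \citet{GW} and \citet{DKR}. A Bayes risk is an infimum of
integrals, whereas a negative information is an integral of infima. To equate
them, one must assemble good actions, chosen separately for each observation,
into a \emph{measurable} rule.

Short derivations take this exchange as given; see for instance equation~(14)
in the arXiv version of \citep{DKR}. Complete ones appeal to general theory.
\citet[Lemma~3.4]{SC} obtain the exchange for non-negative losses from
Aumann's measurable selection principle. \citet[\S4.1]{WC} disintegrate the
joint law on a standard Borel space, replace rules by maps into the
superprediction set, construct a normal integrand, and invoke the interchange
theorem for decomposable spaces \citep[Theorem~14.60]{RoW}, itself a
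consequence of measurable selection.\footnote{Section numbers for \citep{WC}
refer to the arXiv version.} This takes two lemmas and a proposition in
addition to the imported theorem.

\subsection{Room to Round Up}

A superprediction remains a superprediction when its coordinates are rounded
up. Hence the rational superpredictions are dense among all of them, however
irregular the loss may be. Choosing the best of finitely many of these is
plainly measurable, and lengthening the list gives a monotone limit. Nothing
more is needed.

\section{Background and Notation}
\label{sec:background}

Write $[n]=\{1,\dots,n\}$, and $\Delta([n])$ for the probability vectors in
$\R^n$. Inequalities between vectors, and the product $\odot$, are
coordinatewise. We set $0\cdot\infty=0$.

An \emph{experiment} $E\colon[n]\rightsquigarrow\Omega$ is a list
$E_1,\dots,E_n$ of probability measures on a measurable space $\Omega$. Fix
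any probability measure $\rho$ dominating them, such as $\frac1n\sum_iE_i$,
and a version $\dd E/\dd\rho\colon\Omega\to[0,\infty)^n$ of the vector of
densities. A nonempty $D\subseteq\R^n$ has \emph{support function}
$\sigma_D(v)=\sup_{d\in D}\inp{d,v}$, and the \emph{$D$-information}
\citep{Gushchin,WC} is
\begin{equation}\label{eq:info}
  \I_D(E)=\int\sigma_D\Big(\frac{\dd E}{\dd\rho}\Big)\,\dd\rho .
\end{equation}
The integral exists in $(-\infty,\infty]$, since $\sigma_D$ is lower
semicontinuous and lies above a linear function.

A \emph{loss} is a measurable map $\ell\colon A\to\R^n$ on a nonempty
measurable space of actions; $\ell_i(a)$ is the cost of action $a$ when the
label is $i$. In \citep{WC}, $A=\Delta([n])$. The \emph{superprediction set}
is
\[
  \spr(\ell)=\{s\in\R^n : s\ge\ell(a)\text{ for some }a\in A\}.
\]
A prior $\pi\in\Delta([n])$ gives the joint law
$(\pi\times E)(\dd x,\{i\})=\pi_iE_i(\dd x)$. A \emph{rule} is a measurable
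map $h\colon\Omega\to A$, and its \emph{risk} $\risk(h)$ is the integral of
$(x,i)\mapsto\ell_i(h(x))$ against $\pi\times E$. The \emph{Bayes risk}
$\brisk_\ell(\pi\times E)$ is the infimum of $\risk(h)$ over the rules whose
risk exists in $[-\infty,\infty]$. For each such rule,
\begin{equation}\label{eq:risk}
  \risk(h)=\int\inp{\ell(h(x)),w(x)}\,\rho(\dd x),
  \qquad\text{where}\quad w=\pi\odot\frac{\dd E}{\dd\rho}\ge0 .
\end{equation}
To check this, substitute $\pi_i\,\dd E_i=w_i\,\dd\rho$ in the integrals of
the positive and negative parts of the loss, one of which is finite, and
subtract.

\section{The Unconstrained Bridge --- $D$-information}
\label{sec:bridge}

\subsection{Rounding the Loss}

With $A=\Delta([n])$ and $\Omega$ standard Borel, the following is the theorem
of \citet[\S4.1]{WC}. The loss need not be bounded in either direction, the
prior may have zero entries, and both sides may equal $-\infty$.

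\begin{theorem}\label{thm:bridge}
Let $\Omega$ be any measurable space. For every loss $\ell\colon A\to\R^n$,
experiment $E\colon[n]\rightsquigarrow\Omega$ and prior $\pi\in\Delta([n])$,
\begin{equation}\label{eq:bridge}
  \brisk_\ell(\pi\times E)=-\I_{-\pi\odot\spr(\ell)}(E).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:info}, the right side is $\int g\,\dd\rho$, where
$g(x)=\inf_{s\in\spr(\ell)}\inp{s,w(x)}$. Since $\ell(h(x))\in\spr(\ell)$,
\eqref{eq:risk} shows that every risk is at least $\int g\,\dd\rho$.

Conversely, enumerate $\spr(\ell)\cap\mathbb{Q}^n$ as $q_1,q_2,\dots$, and
pick actions $a_j$ with $\ell(a_j)\le q_j$. Rounding up does not leave
$\spr(\ell)$, so the $q_j$ are dense in it and $g=\inf_j\inp{q_j,w}$. Let
$h_k(x)=a_j$, where $j$ is the least minimiser of $\inp{q_j,w(x)}$ over $[k]$.
The map $h_k$ is determined by finitely many comparisons of measurable
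functions, so it is a rule. It takes finitely many values, so its risk exists.
Since $w\ge0$,
\[
  \brisk_\ell(\pi\times E)\;\le\;\risk(h_k)\;\le\;
  \int\min_{j\le k}\inp{q_j,w}\,\dd\rho
  \;\xrightarrow[k\to\infty]{}\;\int g\,\dd\rho .
\]
The limit holds by monotone convergence, because the integrands decrease to
$g$ and the first of them is integrable.
\end{proof}

\begin{remark}\label{rem:finite}
The proof shows that rules with finitely many values already achieve the
infimum. Their risks are finite, so the theorem is unchanged if a risk of the
form $\infty-\infty$ is counted as $+\infty$, or if the integral in
\eqref{eq:risk} is taken as the definition of risk.
\end{remark}

\begin{remark}
Two steps of the original proof need further argument at the stated
generality, and both disappear here. The first passes from a measurable map
$f\colon\Omega\to\ell(A)$ back to a rule $h$ with $\ell\circ h=f$, which is a
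selection problem of its own. We only choose one action for each $q_j$. The
second applies a result about closed sets to $-\pi\odot\spr(\ell)$, which need
not be closed. For example, on $\Delta([2])$ let $\ell(\mu)=(\mu_1,\mu_1)$ if
$\mu_1>0$, and $\ell(\mu)=(1,1)$ otherwise; then $\spr(\ell)=(0,\infty)^2$.
\end{remark}

\subsection{The Variational Representation}

Williamson and Cranko deduce the bridge from a variational formula for $\I_D$
with $D$ closed. That formula now follows from the bridge, for arbitrary $D$.
For measurable $f=(f_1,\dots,f_n)$, write $\inp{f,E}=\sum_i\int f_i\,\dd E_i$
whenever this is defined.

\begin{corollary}\label{cor:var}
For every nonempty $D\subseteq\R^n$, we have $\I_D(E)=\sup_f\inp{f,E}$, the
supremum being over the measurable $f\colon\Omega\to D$ for which $\inp{f,E}$
is defined. Maps with finitely many values suffice.
\end{corollary}

\begin{proof}
Take $A=D$, $\ell(d)=-nd$ and $\pi$ uniform. Then $\risk(f)=-\inp{f,E}$, and
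$-\pi\odot\spr(\ell)=D+(-\infty,0]^n$ has the same support function as $D$ on
$[0,\infty)^n$. Apply Theorem~\ref{thm:bridge} and Remark~\ref{rem:finite}.
\end{proof}

\subsection{Rounding the Likelihood}

Many familiar losses are non-negative, and some, such as log loss, take the
value $+\infty$. For these one can round $w$ instead of the loss. The argument
is independent of Theorem~\ref{thm:bridge}, and uses neither a dense set of
loss vectors nor a convergence theorem. For $\ell\colon A\to[0,\infty]^n$ and
$v\in[0,\infty)^n$, put $H(v)=\inf_{a\in A}\inp{\ell(a),v}$. This function is
non-decreasing, positively homogeneous and Borel.\footnote{On each of the
$2^n$ sets where the support of $v$ is fixed, every $\inp{\ell(a),\cdot}$ is
linear or identically $+\infty$, so $H$ is upper semicontinuous there.}

\begin{proposition}\label{prop:nonneg}
If $\ell\colon A\to[0,\infty]^n$ is measurable, then
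$\brisk_\ell(\pi\times E)=\int H(w)\,\dd\rho$.
\end{proposition}

\begin{proof}
Formula \eqref{eq:risk} still holds, and gives ``$\ge$''. Fix $\epsilon>0$,
and obtain $r(x)$ by rounding each nonzero coordinate of $w(x)$ up to the
nearest integer power of $1+\epsilon$. Then $r$ is measurable, has countable
range, and satisfies $w\le r\le(1+\epsilon)w$. For each $v$ in its range, pick
$a_v$ with $\inp{\ell(a_v),v}\le H(v)+\epsilon$. The rule $h(x)=a_{r(x)}$
satisfies
\[
  \inp{\ell\circ h,w}\le\inp{\ell\circ h,r}\le H(r)+\epsilon
  \le(1+\epsilon)H(w)+\epsilon .
\]
Thus $\risk(h)\le(1+\epsilon)\int H(w)\,\dd\rho+\epsilon$, and $\epsilon$ was
arbitrary.
\end{proof}

For a finite loss, $H(w)=g$ and this is exactly \eqref{eq:bridge}. In general
it is \eqref{eq:bridge} with superpredictions allowed to have infinite
coordinates.

\section{The Constrained Bridge --- $\mathcal F$-information}
\label{sec:constrained}

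The \emph{$\mathcal F$-information} of a nonempty class $\mathcal F$ of
measurable maps is $\I_{\mathcal F}(E)=\sup_{f\in\mathcal F}\inp{f,E}$. Its
supremum is already outside the integral, so no exchange is required. The two
proofs below are in substance those of \citet[\S\S5.2--5.3]{WC}, and we claim
no simplification of them.

\subsection{$\mathcal F$-information and Constrained Risk}

\begin{theorem}
Let $\ell\colon A\to[0,\infty]^n$ be measurable, let $\mathcal H$ be a
nonempty class of rules, and let
$\mathcal F=\co\{-\pi\odot(\ell\circ h):h\in\mathcal H\}$. Then
\[
  \inf_{h\in\mathcal H}\risk(h)=-\I_{\mathcal F}(E).
\]
If also $\ell$ is finite and $\spr(\ell)$ is convex,\footnote{Every continuous
proper loss on $\Delta([n])$ has a convex superprediction set
\citep[Theorem~4.13]{Cranko}. This is the case considered in \citep{WC}.}
then every $f\in\mathcal F$ takes its values in $-\pi\odot\spr(\ell)$.
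\end{theorem}

\begin{proof}
By definition $\inp{-\pi\odot(\ell\circ h),E}=-\risk(h)$. On non-positive maps
$\inp{\cdot,E}$ preserves convex combinations, so taking the convex hull does
not change its supremum. For the last claim, each generator of $\mathcal F$
takes its values in the convex set $-\pi\odot\spr(\ell)$.
\end{proof}

\subsection{Information Processing}

Let $R$ be an $n\times n$ stochastic matrix and $S$ a Markov kernel from
$\Omega$ to $\Omega'$. Put
\[
  (RES)_i(B)=\sum_jR_{ij}\int S(x,B)\,E_j(\dd x),
  \qquad Sf(x)=\int f(x')\,S(x,\dd x').
\]

\begin{theorem}\label{thm:processing}
If each member of $\mathcal F$ is a non-negative, non-positive or bounded
measurable map $\Omega'\to\R^n$, then
$\I_{\mathcal F}(RES)=\I_{R^\top S\mathcal F}(E)$.
\end{theorem}

\begin{proof}
Tonelli's theorem (Fubini's in the bounded case) gives
\[
  \inp{f,RES}=\sum_{i,j}R_{ij}\int Sf_i\,\dd E_j=\inp{R^\top Sf,E}.
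\]
Take the supremum over $f\in\mathcal F$.
\end{proof}

\begin{remark}
Maps with finitely many values turn this equality into the classical
inequality. If $f\colon\Omega'\to D$ is such a map, then $Sf(x)$ is a convex
combination of points of $D$, so
$\inp{Sf,\dd E/\dd\rho}\le\sigma_D(\dd E/\dd\rho)$ pointwise. Hence
$\inp{f,ES}=\inp{Sf,E}\le\I_D(E)$, and Corollary~\ref{cor:var} gives
$\I_D(ES)\le\I_D(E)$. For two distributions, \citet{SW} give a related proof
using finite partitions and Jensen's inequality.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

General interchange theorems allow the integrand and the feasible set to vary
with the observation in almost any way. In the bridge, the feasible set is
fixed and closed under rounding up, and the observation enters through just
$n$ non-negative weights. One list of rational points therefore serves every
observation, and indeed every experiment and prior. Using that list directly
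reduces the bridge to the monotone convergence theorem.

\appendix
\section{Precursors of the Argument}
\label{sec:precursors}

The geometric statement of the bridge is due to \citet{WC}, building on
\citet{GW} and \citet{Gushchin}.

The pattern of our proof (a countable subfamily, finite minima, a monotone
limit) is classical, and we do not claim it. It underlies the construction of
the essential infimum \citep[Proposition~II.4.1]{Neveu}, and the approximation
of sublinear functions by maxima of finitely many linear ones in the
comparison of experiments \citep{Torgersen}. The closest general results we
know are those of \citet{Giner} and \citet[Theorems~2 and~6]{CDT}, which give
an interchange for families that are directed in a suitable sense. For
integrals, their conclusion concerns an essential infimum. To reach the bridge
from there, one must still verify directedness and identify the essential
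infimum with the pointwise one. Those two checks amount to the construction in
Theorem~\ref{thm:bridge}, which makes both the essential infimum and the
general theorem unnecessary. Rounding to a geometric grid, as in
Proposition~\ref{prop:nonneg}, is a standard device in approximation
algorithms.

What we add is the observation that these devices, applied directly to the
superprediction set or to the likelihood vector, prove the bridge outright. We
know of no shorter complete proof, although with such familiar ingredients we
cannot rule out that the argument is folklore.

\begin{thebibliography}{99}
\small

\bibitem[Chancelier et~al.(2021)]{CDT}
J.-P. Chancelier, M. De Lara and B. Tran.
Minimization interchange theorem on posets. arXiv:2107.05903, 2021.

\bibitem[Cranko(2021)]{Cranko}
Z. Cranko. \emph{An Analytic Approach to the Structure and Composition of
General Learning Problems}. PhD thesis, Australian National University, 2021.

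\bibitem[DeGroot(1962)]{DeGroot}
M. H. DeGroot. Uncertainty, information, and sequential experiments.
\emph{Ann. Math. Statist.}, 33:404--419, 1962.

\bibitem[Duchi et~al.(2018)]{DKR}
J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information,
divergence and surrogate risk. \emph{Ann. Statist.}, 46:3246--3275, 2018.
arXiv:1603.00126.

\bibitem[Garc\'ia-Garc\'ia and Williamson(2012)]{GW}
D. Garc\'ia-Garc\'ia and R. C. Williamson. Divergences and risks for
multiclass experiments. In \emph{Conference on Learning Theory}, 2012.

\bibitem[Giner(2009)]{Giner}
E. Giner. Necessary and sufficient conditions for the interchange between
infimum and the symbol of integration. \emph{Set-Valued Var. Anal.},
17:321--357, 2009.

\bibitem[Gushchin(2008)]{Gushchin}
A. A. Gushchin. On an extension of the notion of $f$-divergence.
\emph{Theory Probab. Appl.}, 52:439--455, 2008.

\bibitem[Hilbert(1902)]{Hilbert}
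D. Hilbert. Mathematical problems. \emph{Bull. Amer. Math. Soc.}, 8:437--479,
1902.

\bibitem[Neveu(1965)]{Neveu}
J. Neveu. \emph{Mathematical Foundations of the Calculus of Probability}.
Holden-Day, 1965.

\bibitem[Nguyen et~al.(2009)]{NWJ}
X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and
$f$-divergences. \emph{Ann. Statist.}, 37:876--904, 2009.

\bibitem[\"Osterreicher and Vajda(1993)]{OV}
F. \"Osterreicher and I. Vajda. Statistical information and discrimination.
\emph{IEEE Trans. Inform. Theory}, 39:1036--1039, 1993.

\bibitem[Reid and Williamson(2011)]{RW}
M. D. Reid and R. C. Williamson. Information, divergence and risk for binary
experiments. \emph{J. Mach. Learn. Res.}, 12:731--817, 2011.

\bibitem[Rockafellar and Wets(2004)]{RoW}
R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer,
2004.

\bibitem[Sayer and Williamson(2026)]{SW}
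R. Sayer and R. C. Williamson. The data processing inequality, its gap and the
connection to conditional expectation. arXiv:2612.07726, 2026.

\bibitem[Steinwart and Christmann(2008)]{SC}
I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Torgersen(1991)]{Torgersen}
E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge
University Press, 1991.

\bibitem[Williamson and Cranko(2024)]{WC}
R. C. Williamson and Z. Cranko. Information processing equalities and the
information--risk bridge. \emph{J. Mach. Learn. Res.}, 25(103):1--53, 2024.
arXiv:2207.11987.

\end{thebibliography}
\end{document}
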